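# SHARP LIMITS OF ROBUSTNESS CERTIFICATION AGAINST UNIVERSAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how much can be gained by certifying a classifier against universal perturbations (UPs) instead of sample-wise perturbations. Suppose that a verifier certifies random batches of $n$ inputs at $\ell_2$ radius $R$. We prove that the same classifier, with one fixed noise distribution added to its input, has almost the same accuracy against *sample-wise* perturbations of radius $(1-o(1))R/\sqrt n$. Nothing is assumed about the model or the data. We find the optimal ratio of the two radii, up to constants, for every $\ell_p$ norm, batch size $n$ and dimension $d$. For $\ell_\infty$ and $\log d\le n\le d$, it is $\sqrt{n\log(2d/n)}$, the rate in Spencer's discrepancy theorem. We then consider all statistically sound certificates of population accuracy, and prove that their optimal gain from $n$ samples is that of a batch of $n^2$ samples. Exact batch verification is therefore not the best possible use of a sample. We give a pairwise certificate that attains the quadratic improvement, even on Gaussian data, without integer programming.

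## 1 INTRODUCTION

A universal perturbation (UP) is a single vector that causes a classifier to fail on many inputs. Universal adversarial attacks (Moosavi-Dezfooli et al., 2017) and additive backdoor triggers both take this form. Since a UP cannot adapt to the input, one hopes to certify robustness against it at radii where sample-wise robustness is out of reach.

Zeng et al. (2023) began this program. They bound the margins on a batch by linear functions of a shared perturbation, and minimize the certified accuracy by Mixed Integer Linear Programming (MILP). They also prove that the result, less a dimension-free sampling error, lower bounds the accuracy on the population. Later verifiers have tightened the computation on the batch (Banerjee et al., 2024; Banerjee & Singh, 2024; Suresh et al., 2024). However, the population guarantee is one-sided. It does not say how much even an exact verifier could certify, or whether the worst-case batch accuracy is the right quantity to compute. This leaves a basic question:

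*How far beyond sample-wise robustness can any certificate against UPs go with $n$ samples?*

We answer it for all $\ell_p$ norms. A UP certificate at radius $R$ always implies sample-wise robustness of a smoothed copy of the same model at a smaller radius $r$. We call the worst-case value of $R/r$ the *gain*. Table 1 gives its order in the three most common threat models.

Table 1: The optimal gain, up to factors that depend only on the accuracy and confidence parameters. The first two columns assume $\log d\le n\le\sqrt d$. Eq. (4) covers all ranges.

| Norm | Verifier on a batch of $n$ | Any certificate from $n$ samples | Unlimited samples |
|---|---|---|---|
| $\ell_1$ | $n$ | $n^2$ | $d$ |
| $\ell_2$ | $\sqrt n$ | $n$ | $\sqrt d$ |
| $\ell_\infty$ | $\sqrt{n\log(2d/n)}$ | $n\sqrt{\log(2d/n^2)}$ | $\sqrt d$ |

Our contributions are the following:

- We convert batch certificates against UPs into sample-wise robustness, for every model and distribution (Theorem 1).
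- We construct a sound certificate that examines only pairs of inputs (Theorem 2). It can certify accuracy close to 1 from a batch on which an actual UP brings the accuracy down to chance.
- We extend the conversion to every sound certificate, regardless of its running time (Theorem 3).
- We prove that both conversions are optimal for all $p$, $n$ and $d$, including the leading constant for batches in $\ell_2$ (Theorem 4).

## 2 BACKGROUND AND RELATED WORK

**Universal Perturbations** Moosavi-Dezfooli et al. (2017) build UPs by accumulating sample-wise perturbations, and our proof starts from the same operation. Moosavi-Dezfooli et al. (2018) relate the two radii when the decision boundary is locally flat or has shared curvature. Mummadi et al. (2019) observe that sharing a perturbation within a batch interpolates between the sample-wise and universal risks. We determine how fast this interpolation can be, with no geometric assumption.

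**Certification Against UPs** The verifiers cited above lower bound the worst-case accuracy on a batch. Xu & Singh (2024) train models for such verifiers. Theorem 1 applies to all of these methods. We know of no earlier model-independent limit on them, and of no earlier population certificate that can exceed the exact batch value.

**Randomized Smoothing** Noise can turn a classifier into a sample-wise robust one (Cohen et al., 2019). For $\ell_\infty$, noise that works for every classifier must be about $\sqrt d$ times larger than the certified radius (Blum et al., 2020; Yang et al., 2020). For $n\ge d$ our conversion is ordinary smoothing. For $n<d$ we adapt the noise to the model and the data through a minimax theorem, a tool used for randomized classifiers by Meunier et al. (2021).

**Discrepancy and Distribution Testing**- The rates in Eq. (4) also occur in vector balancing (Spencer, 1985; Reis & Rothvoss, 2023).
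- Our extremal classifier uses the graph orientation idea of Haussler et al. (1994).
- Collision statistics and birthday lower bounds come from uniformity testing (Goldreich & Ron, 2000; Paninski, 2008).
- Inner products between distinct samples are used in a similar spirit by Kong & Valiant (2018).

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Let $z=(x,y)\sim P$, with $x\in\mathbb R^d$ and $y\in[K]$. Fix $p\in[1,\infty]$, and let $B_R$ be the closed $\ell_p$ ball of radius $R$. We describe a classifier $f$, possibly randomized, by its *score*
$$\phi(z,\delta)=\mathbb P\big(f(x+\delta)=y\big).$$
Theorems 1–3 use only that $\phi$ is a Borel function with values in $[0,1]$. Infima of such functions over $\delta$ are universally measurable, so the expectations below exist.

The population accuracy against UPs is
$$U_P(R)=\inf_{\delta\in B_R}\mathbb E_{z\sim P}\,\phi(z,\delta).\tag{1}$$
For independent $z_1,\dots,z_n\sim P$, the expected output of an *exact batch verifier* is
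$$A_n(R)=\mathbb E\inf_{\delta\in B_R}\frac1n\sum_{i=1}^n\phi(z_i,\delta).\tag{2}$$
Relaxed verifiers, including the MILP of Zeng et al. (2023), return at most $A_n(R)$ on average. The usual sample-wise robust accuracy is $A_1(R)$, and $A_1(R)\le A_n(R)\le U_P(R)$.

We compare these quantities with the sample-wise robust accuracy of the best smoothing of $f$:
$$S(r)=\sup_\nu\ \mathbb E_{z\sim P}\inf_{u\in B_r}\mathbb E_{\zeta\sim\nu}\,\phi(z,u+\zeta).\tag{3}$$
Here the noise law $\nu$ is the same for all inputs, and the attacker chooses $u$ knowing both $z$ and $\nu$. If $\nu$ attains the value $s$, then by Markov's inequality the deterministic majority vote of $f(\cdot+\zeta)$ has sample-wise robust accuracy at least $2s-1$.

Finally, with $m=\min\{n,d\}$, define
$$G_p(n,d)=\begin{cases}m^{1/p},&1\le p\le2,\\[2pt] \sqrt{m\cdot\min\{p,\ m,\ \log_2(2d/m)\}},&2<p\le\infty.\end{cases}\tag{4}$$
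Throughout, $\eta,\xi\in(0,1)$ and $C$ denotes an absolute constant.

### 3.2 FROM BATCH CERTIFICATES TO SAMPLE-WISE ROBUSTNESS

**Theorem 1** (Conversion)**.** *For every classifier, every distribution and all $r,R>0$:*

*(a) If $R\ge C\,G_p(n,d)\,r/\eta$, then $A_n(R)\le S(r)+\eta$.*

*(b) If $p=2$, then $A_n(R)\le S(r)+nr^2/R^2$.*

*(c) If $p=2$ and $R^2>(n+24n^{2/3}/\eta^2)\,r^2$, then $A_n(R)\le S(r)+\eta$.*

The proof is in Appendix A.1. To see the idea, apply any sample-wise attack to each member of the batch, and add up the centered perturbations. In $\ell_2$ the sum has norm about $r\sqrt n$. From the viewpoint of one sample, this sum is its own attack plus *independent noise* contributed by the others. If $f$ withstands the sum, that noise defends $f$ against the attack. A minimax theorem then gives one noise law that defends against all attacks.

For $\ell_\infty$, the plain sum can have norm $r\sqrt{n\log d}$, which is too large. We clip its $O(n)$ largest coordinates, and hide the dependence caused by the clipping with bounded product noise.

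### 3.3 A PAIRWISE CERTIFICATE

A batch verifier must allow for a UP that is fitted to each sample separately. Such a UP need not transfer to new inputs. A UP that does transfer forces *different* inputs to interact, and we can test for this directly.

**Definition 1.** *An **$n$-sample certificate** is a possibly randomized function $\mathcal C(z_1,\dots,z_n)\in[0,1]$. It is **$\xi$-sound** at radius $R$ if $Q^n(\mathcal C>U_Q(R))\le\xi$ for every distribution $Q$.*

This is the guarantee in Theorem 2 of Zeng et al. (2023). Write $F_\delta=\{z:\phi(z,\delta)<1\}$ for the set of samples that $\delta$ can fool.

**Definition 2.** *Let $\Gamma$ be a measurable set of samples, and let $\kappa>0$. A symmetric measurable kernel $H:\Gamma^2\to[0,1]$ is a **$\kappa$-witness** if $\mathbb E_{Q\otimes Q}H\ge\kappa$ whenever $Q$ is concentrated on $F_\delta\cap\Gamma$ for some $\delta\in B_R$. We set $H=0$ outside $\Gamma^2$.*

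Bounds on the margins provide witnesses. For each wrong class $j$, let $\ell_{z,j}(\delta)$ be a lower bound on the margin $f_y(x+\delta)-f_j(x+\delta)$ over $B_R$. We assume that it is measurable in $z$ and continuously differentiable in $\delta$.

**Proposition 1.** *Let $p=2$ and $r>0$. Put $g_{z,j}(\delta)=r\nabla\ell_{z,j}(\delta)/\ell_{z,j}(0)$. Let $\Gamma$ consist of the samples with $\ell_{z,j}(0)>0$ and $\|g_{z,j}\|_2\le1$ on $B_R$ for all $j\ne y$. Then*
$$H(z,z')=\max_{j,j'}\ \sup_{\delta\in B_R}\ \langle g_{z,j}(\delta),g_{z',j'}(\delta)\rangle_+\tag{5}$$
*is an $(r/R)^2$-witness.*

**Theorem 2** (Pairwise certificate)**.** *Let $H$ be a $\kappa$-witness, let $n\ge2$, and put $W=\sum_{i<j}H(z_i,z_j)$. Then*
$$\mathcal C=\left[\frac{\#\{i:z_i\in\Gamma\}}n-\sqrt{\frac{\ln(2/\xi)}{2n}}-\hat q\right]_+,\qquad \hat q=\frac1n\sqrt{\frac{11W+88/\xi}{\kappa}}+\frac{172}{\xi n},\tag{6}$$
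*is $\xi$-sound at radius $R$.*

Both proofs are in Appendix A.2. For linear bounds, the vectors $g_{z,j}$ do not depend on $\delta$, and Eq. (6) takes $O(n^2K^2d)$ operations. When the normals of different inputs are nearly orthogonal, $W$ is small and $\hat q$ has order $R/(nr)$. The certified radius then grows like $n$, whereas Theorem 1 allows batch verifiers only $\sqrt n$.

## 4 LIMITS OF GENERALIZATION TO THE POPULATION

We next show that no other use of the sample can gain more.

**Theorem 3** (All certificates)**.** *Let $\mathcal C$ be an $n$-sample certificate that is $\xi$-sound at radius $R$. For every distribution $P$ and every $r>0$:*

*(a) If $R\ge C\,G_p(n^2,d)\,r/\eta^2$, then $\mathbb E_P\,\mathcal C\le S(r)+\xi+\eta$.*

*(b) If $p=2$, then $\mathbb E_P\,\mathcal C\le S(r)+\xi+2nr/R$.*

The proof is in Appendix A.3. The certificate may inspect the whole model and run for any length of time. It may even be designed with knowledge of $P$, provided that it remains sound for other distributions.

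The next theorem matches Theorems 1 and 3. It shows that they cannot be improved even if the smoothed model is replaced by an arbitrary classifier.

**Theorem 4** (Optimality)**.** *There are $c>0$ and $n_0$, depending only on $\eta$ and $\xi$, such that for all $p$, $n$ and $d$:*

*(a) Some binary task and classifier satisfy $A_n(R)\ge1-\eta$ at $R=c\,G_p(n,d)$.*

*(b) If $n\ge n_0$, some binary task and classifier have a witness at $R=c\,G_p(n^2,d)$ for which Eq. (6) satisfies $\mathbb E\,\mathcal C\ge1-\eta$.*

*(c) For $p=2$ and any $R$, some binary task and randomized classifier satisfy $A_n(R)\ge1-\frac{R^2}{2n}-\frac{n^2}{2d}$.*

*On each of these tasks, no classifier has sample-wise accuracy above $1/2$ at radius $1$.*

The proof, in Appendix A.4, turns any family of vectors with large discrepancy into a task that is robust to UPs. When $d\gg n^2$, part (c) keeps the accuracy above $1/2$ up to $R=(1-o(1))\sqrt n$. The leading constant in Theorem 1(c) is therefore exact.

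## 5 IMPLICATIONS

**Gaussian data** Sample-wise attacks on Gaussian data are unavoidable (Fawzi et al., 2018; Dohmatob, 2019). Our theorems turn this fact into a limit on UP certification.

**Corollary 1.** *Let $p=2$ and $x\sim N(0,I_d)$.*

*(a) For every labeling with largest class probability $\pi$, every classifier and every $\xi$-sound certificate,*
$$A_n(R)\le\pi+\frac{\sqrt{8n\ln K}}R,\qquad \mathbb E\,\mathcal C\le\pi+\xi+4\Big(\frac{n^2\ln K}{R^2}\Big)^{1/3}.$$

*(b) Let $d$ be even, $J=\mathrm{diag}(I_{d/2},-I_{d/2})$ and $y=f(x)=\mathrm{sign}(x^\top Jx)$. There are $c>0$ and $n_0$, depending only on $\eta$ and $\xi$, such that for $n_0\le n\le d^{1/4}$, Eqs. (5)–(6) with linear bounds give $\mathbb E\,\mathcal C\ge1-\eta$ at $R=cn$.*

The proof is in Appendix A.5. At the radius in part (b), an exact batch verifier returns at most $1/2+O(n^{-1/2})$ on average. Thus a successful attack on the evaluation batch need not refute a population certificate computed from that same batch.

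**Choosing the batch size** For Gaussian-smoothed models, the standard PAC-Bayes argument (McAllester, 1999) complements Theorem 1.

**Proposition 2.** *Let $p=2$ and $\phi(z,\delta)=\mathbb E_{w\sim N(\delta,\sigma^2I)}\,\phi_0(z,w)$ for a score $\phi_0$. Then $A_n(R)\ge U_P(R)-R/(2\sigma\sqrt n)$.*

Suppose that such a model benefits from universality, in the sense that $U_P(R)\ge S(r)+2\eta$. The smallest batch size with $A_n(R)\ge U_P(R)-\eta$ then lies between $\eta R^2/r^2$ and $\lceil R^2/(4\sigma^2\eta^2)\rceil$. For fixed $\eta$, these bounds match whenever $r=O(\sigma)$.

## 6 CONCLUSION

We determined the largest advantage that UP certification can have over sample-wise robustness. It has order $G_p(n,d)$ for batch verifiers and $G_p(n^2,d)$ for arbitrary sound certificates, and a pairwise certificate attains the latter.

The upper bounds hold for every instance, while optimality is a worst-case statement. In particular, the pairwise certificate does not improve on the MILP for every model, and we have not evaluated it on trained networks. The noise in Theorem 1 comes from a minimax argument, and finding it efficiently remains open.

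## A PROOFS

### A.1 PROOF OF THEOREM 1

Fix $n$. Call a pair $(\rho,\eta)$ *admissible* if the following holds for every finitely supported law $\lambda$ on $B_1$. There are a law $\nu$ and a random vector $\delta\in B_\rho$, built from independent $u_1,\dots,u_n\sim\lambda$ and extra randomness, such that
$$\mathrm{TV}\big(\mathrm{law}(u_i,\delta-u_i),\ \lambda\otimes\nu\big)\le\eta\quad\text{for every }i.\tag{7}$$
We may assume that $\nu$ is supported in $B_{\rho+1}$. Indeed, mapping all other points to $0$ leaves $\delta-u_i$ unchanged and cannot increase total variation.

**Lemma 1.** *If $(\rho,\eta)$ is admissible and $R>\rho r$, then $A_n(R)\le S(r)+\eta$.*

*Proof.* Rescale so that $r=1$. Let $\omega$ have a smooth density supported in $B_{R-\rho}$, and put $\tilde\phi(z,\delta)=\mathbb E\,\phi(z,\delta+\omega)$. This function is $L$-Lipschitz in $\delta$, for some finite $L$ independent of $z$.

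Fix a finite $\epsilon$-net $\mathcal N$ of $B_1$. An *attack* $\alpha$ is a Markov kernel that maps $z$ to a point $u\in\mathcal N$. For a law $\nu$ on $B_{\rho+1}$, set
$$\Phi(\nu,\alpha)=\mathbb E\,\tilde\phi(z,u+\zeta),$$
where $\zeta\sim\nu$ is independent of $(z,u)$.

Given $\alpha$, draw independent pairs $(z_i,u_i)$, and take $\delta$ and $\nu$ from Eq. (7). Given $u_i$, the sample $z_i$ is independent of $\delta$. Hence Eq. (7) remains valid with $(z_i,u_i)$ in place of $u_i$, and
$$\Phi(\nu,\alpha)\ge\mathbb E\,\frac1n\sum_i\tilde\phi(z_i,\delta)-\eta\ge A_n(R)-\eta.$$
The last step uses $\delta+\omega\in B_R$.

The laws $\nu$ form a weakly compact convex set, and the attacks form a convex set. The payoff $\Phi$ is affine in each argument and continuous in $\nu$. Under these conditions $\max_\nu\inf_\alpha\Phi=\inf_\alpha\max_\nu\Phi$ (Fan, 1953). So a single $\nu$ satisfies
$$A_n(R)-\eta\le\mathbb E_z\min_{u\in\mathcal N}\mathbb E_\zeta\,\tilde\phi(z,u+\zeta)\le S(1)+L\epsilon,$$
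where we used the noise $\zeta+\omega$ in Eq. (3). Let $\epsilon\to0$. □

**Lemma 2.** *For $b_1,\dots,b_k>0$ there is a random $V\in\prod_j[-b_j,b_j]$ such that $\mathrm{TV}(V+h,V)\le\frac\pi2\big(\sum_jh_j^2/b_j^2\big)^{1/2}$ for every $h\in\mathbb R^k$.*

*Proof.* Give $V$ the density $\psi^2$, where $\psi(t)=\prod_jb_j^{-1/2}\cos(\pi t_j/2b_j)$ on the box and $\psi=0$ outside. The derivatives $\partial_j\psi$ are orthogonal in $L^2$ and have norms $\pi/(2b_j)$. By Cauchy–Schwarz, the total variation is at most $\|\psi(\cdot-h)-\psi\|_{L^2}\le\|h\cdot\nabla\psi\|_{L^2}$. □

We now construct admissible pairs.

*Proof of Theorem 1.* Put $\bar u=\mathbb Eu_1$, $\tilde u_i=u_i-\bar u$ and $T=\sum_i\tilde u_i$. Symmetrization and Khintchine's inequality give, for each coordinate $j$,
$$\|T_j\|_{L^q}\le\begin{cases}2n^{1/q}\|u_{1j}\|_{L^q},&1\le q\le2,\\ 2\sqrt{qn}\,\|u_{1j}\|_{L^q},&2\le q<\infty.\end{cases}\tag{8}$$
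The same bounds hold for sums with fewer terms.

*Plain sums.* The vector $T-u_i$ is independent of $u_i$, and its law does not depend on $i$. So $\delta=T\,\mathbb 1\{\|T\|_p\le\rho\}$ satisfies Eq. (7) with error $\mathbb P(\|T\|_p>\rho)$. For $p=2$ this error is at most $n/\rho^2$. Letting $\rho\uparrow R/r$ proves (b).

In general $\|T\|_p\le2n$. By Eq. (8), $\mathbb E\|T\|_p$ is at most $2n^{1/p}$ for $p\le2$, and at most $2\sqrt{pn}$ for $p>2$. By Markov's inequality, any of these bounds divided by $\eta$ is an admissible $\rho$.

*Pure noise.* For $p\le2$, take $\delta=V$ with $b_j=2/\eta$. Since $\|u_i\|_2\le1$, Lemma 2 shows that $\rho=2d^{1/p}/\eta$ is admissible.

For $p>2$, put $s_j=(\mathbb E|u_{1j}|^p+1/d)^{1/p}$, with $s_j=1$ if $p=\infty$. Then $\|s\|_p\le2$, and $\|u_{1j}\|_{L^q}\le s_j$ for all $q\le p$. Taking $\delta=V$ with $b_j=2\sqrt d\,s_j/\eta$ shows that $\rho=4\sqrt d/\eta$ is admissible.

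*Clipped sums.* Let $p>2$, $n<d$ and $q=\max\{2,\ln(d/n)\}$, and suppose that $q\le p$. Let $\mathrm{clip}$ project coordinate $j$ onto $[-L_j,L_j]$, where $L_j=4e\sqrt{qn}\,s_j$. Set
$$\delta=\mathrm{clip}(T)+V,\qquad b_j=9\sqrt n\,s_j/\eta.$$
Then $\|\delta\|_p\le C\sqrt{qn}/\eta$. With $T'=T-\tilde u_i$, we have
$$\delta-u_i=\big[\mathrm{clip}(T')-\bar u+V\big]+h,\qquad h=\mathrm{clip}(T)-\mathrm{clip}(T')-\tilde u_i.$$
The bracket is independent of $u_i$, and we take its law as $\nu$.

Clipping is monotone and 1-Lipschitz, so $|h_j|\le|\tilde u_{ij}|$. Moreover, $h_j=0$ unless $|T'_j|>L_j/2$ or $|\tilde u_{ij}|>L_j/2$. The first event is independent of $u_i$ and has probability at most $e^{-q}$, by Eq. (8). Therefore
$$\mathbb Eh_j^2\le s_j^2e^{-q}+\frac{(2s_j)^q}{(L_j/2)^{q-2}}\le(1+4e^2)\,s_j^2e^{-q}\le\frac{31\,n\,s_j^2}d.$$
Apply Lemma 2 conditionally on $u_1,\dots,u_n$. The error in Eq. (7) is at most $\frac\pi2\cdot\frac{\sqrt{31}}9\,\eta\le\eta$.

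These constructions and Lemma 1 prove (a). For $n\ge d$, use pure noise. For $n<d$, use plain sums, unless $p>2$ and $q\le\min\{p,n\}$, in which case use clipped sums.

*The sharp constant.* Let $p=2$. Let $\Pi$ project onto the top $\min\{d,\lceil n^{2/3}\rceil\}$ eigenvectors of $\mathrm{Cov}(u_1)$, and put $T_\perp=(I-\Pi)T$. The covariance $\Sigma$ of $(I-\Pi)u_1$ has trace at most $1$ and operator norm at most $n^{-2/3}$. Since $\|\tilde u_i\|_2\le2$,
$$\mathbb E\|T_\perp\|_2^2\le n,\qquad \mathrm{Var}\,\|T_\perp\|_2^2\le4n+2n^2\,\mathrm{tr}\,\Sigma^2\le6n^{4/3}.$$
So $\|T_\perp\|_2^2\le n+4n^{2/3}/\sqrt\eta$, except with probability $\eta/2$.

Take $V$ from Lemma 2 in the range of $\Pi$, with $b_j=\pi/\eta$. Set $\delta=T_\perp+V$, replaced by $0$ on the exceptional event. Then $\|\delta\|_2^2\le n+24n^{2/3}/\eta^2$. Finally,
$$T_\perp+V-u_i=\big[(I-\Pi)(T-\tilde u_i)-\bar u+V\big]-\Pi\tilde u_i.$$
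The bracket is independent of $u_i$. By Lemma 2, removing the last term costs at most $\eta/2$ in total variation. This proves (c). □

### A.2 PROOFS OF PROPOSITION 1 AND THEOREM 2

*Proof of Proposition 1.* Let $Q$ be concentrated on $F_\delta\cap\Gamma$. For each $z$ in this set, let $j(z)$ be the first class with $\ell_{z,j}(\delta)\le0$. Then
$$\int_0^1\langle g_{z,j(z)}(t\delta),\delta\rangle\,dt\le-r.$$
Averaging over $Q$, we find $t$ with $\|\mathbb E_Q\,g_{z,j(z)}(t\delta)\|_2\ge r/R$. The square of this norm is the expected inner product for two independent samples, which is at most $\mathbb E_{Q\otimes Q}H$. □

For Theorem 2, the mean of $W$ is not enough, because it could come from rare samples. We first extract a part of $H$ with bounded degrees.

**Lemma 3.** *Let $\delta\in B_R$, $F=F_\delta\cap\Gamma$ and $q=Q(F)>0$. Then*
$$Q^n\Big(W<\frac{n^2q^2\kappa}{11}\Big)\le\frac{22}{n^2q^2\kappa}+\frac{43}{nq}.$$

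*Proof.* Consider the symmetric kernels $h$ with $0\le h\le H\mathbb 1_{F\times F}$ whose degree $D(z)=\int h(z,z')\,Q(dz')$ is at most $q\kappa$ almost everywhere. They form a bounded closed convex subset of $L^2(Q\otimes Q)$. By weak compactness, some such $h$ maximizes $\mu=\mathbb E_{Q\otimes Q}h$.

Let $F'=\{z\in F:D(z)<q\kappa\}$, and write $Q(F')=tq$. We claim that $h=H$ almost everywhere on $F'\times F'$. Otherwise, for a small $\epsilon>0$, we could add $\epsilon(H-h)$ on the square of $\{z\in F:D(z)\le q\kappa-\epsilon\}$ and increase $\mu$.

If $t>0$, apply the witness property to $Q$ conditioned on $F'$. Since $D=q\kappa$ on $F\setminus F'$, in all cases
$$\mu\ge(1-t)q^2\kappa+t^2q^2\kappa\ge\tfrac34q^2\kappa.$$

Now $W'=\sum_{i<j}h(z_i,z_j)$ is at most $W$ and has mean $M=\binom n2\mu\ge\frac3{16}n^2q^2\kappa$. Terms with disjoint pairs are independent, so
$$\mathrm{Var}\,W'\le\tbinom n2\,\mathbb Eh^2+n(n-1)(n-2)\,\mathbb ED^2\le M(1+2nq\kappa).$$
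Chebyshev's inequality gives $Q^n(W'<M/2)\le4(1+2nq\kappa)/M$, which implies the lemma. □

*Proof of Theorem 2.* Fix $\delta$, and let $q=Q(F_\delta\cap\Gamma)$. The event $\hat q<q$ is empty unless $n^2q^2\kappa>88/\xi$ and $nq>172/\xi$. It also implies $W<n^2q^2\kappa/11$. By Lemma 3, its probability is at most $\xi/2$.

Letting $q$ increase to $q^*=\sup_{\delta\in B_R}Q(F_\delta\cap\Gamma)$ gives $Q^n(\hat q<q^*)\le\xi/2$. By Hoeffding's inequality, the difference of the first two terms in Eq. (6) exceeds $Q(\Gamma)$ with probability at most $\xi/2$. Outside these two events, $\mathcal C\le[Q(\Gamma)-q^*]_+\le U_Q(R)$. □

### A.3 PROOF OF THEOREM 3

*Proof.* Draw $z_1,\dots,z_N\sim P$, and let $Q$ be their empirical distribution. Then $\mathbb E\,U_Q(R)=A_N(R)$. Run $\mathcal C$ on $n$ draws from $Q$. By soundness for $Q$, its expected output is at most $A_N(R)+\xi$.

The $n$ chosen indices are distinct with probability at least $1-n^2/(2N)$. Conditionally on this event, the sample has law $P^n$. Hence
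$$\mathbb E_P\,\mathcal C\le A_N(R)+\xi+\frac{n^2}{2N}.\tag{9}$$

For (a), take $N=\lceil n^2/\eta\rceil$ and apply Theorem 1(a) with error $\eta/2$. Since $G_p(N,d)/N$ is nonincreasing in $N$, we have $G_p(N,d)\le2G_p(n^2,d)/\eta$.

For (b), we may assume $r/R\le1/2$. Take $N=\lceil nR/(\sqrt2\,r)\rceil$ and apply Theorem 1(b). The two error terms sum to at most $\sqrt2\,nr/R+r^2/R^2\le2nr/R$. □

### A.4 PROOF OF THEOREM 4

The first lemma is a discrepancy lower bound of a standard kind. Its grouping argument is that of Montgomery-Smith (1990).

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. For $N\le d$ and $0<\theta<1$, there are nonzero $v_1,\dots,v_N\in B_1$ such that*
$$\Big\|\sum_l\chi_lv_l\Big\|_p>c_0\theta\,G_p(N,d)$$
*for every $\chi\in\{0,\pm1\}^N$ with $s>\theta N$ nonzero entries.*

*Proof.* For $p\le2$, use standard basis vectors. For $p>2$, let
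$$k=\big\lfloor\min\{p,\ \theta N,\ \log_{11}(d/(9N))\}\big\rfloor.$$

Suppose that $k<1$. Then $G_p(N,d)\le\sqrt{8N/\theta}$. The matrix with entries $\cos(2\pi jl/d)+\sin(2\pi jl/d)$ has orthogonal columns of length $\sqrt d$. Take $N$ of its columns, divided by $\sqrt2\,d^{1/p}$. The power mean inequality gives $\|\sum_l\chi_lv_l\|_p\ge\sqrt{s/2}$, which suffices.

Suppose that $k\ge1$. Take independent random sign vectors, divided by $d^{1/p}$. Fix $\chi$, and split its support into $k$ groups of size at least $s/(2k)$. By the Paley–Zygmund inequality, a sum of $t$ random signs is at least $\sqrt t/2$ with probability at least $3/32$. So each coordinate of $d^{1/p}\sum_l\chi_lv_l$ is at least $\sqrt{sk/8}$ with probability at least $11^{-k}$.

By Chernoff's bound, at least $11^{-k}d/2$ coordinates are this large, except with probability $e^{-9N/8}<3^{-N}$. Some choice of signs therefore works for every $\chi$. Since $k\le p$, the norm is at least $\sqrt{sk/8}/16$. Finally, $k$ is at least a constant times $\theta\min\{p,N,\log_2(2d/N)\}$. □

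Given $v_1,\dots,v_N\in B_1$ and a radius $R$, choose centers $c_1,\dots,c_N$ at mutual distance more than $2(R+1)$. Define a task by
$$x=c_l+yv_l,\qquad (l,y)\text{ uniform on }[N]\times\{\pm1\}.\tag{10}$$
The sample-wise attack $u=-yv_l$ erases the label. Hence no classifier has accuracy above $1/2$ at radius $1$.

**Lemma 5.** *Suppose that $\|\sum_l\chi_lv_l\|_p>R$ for every $\chi\in\{0,\pm1\}^N$ with more than $\theta N$ nonzero entries. Then there is a classifier for which each $\delta\in B_R$ fools at most $2\theta N$ of the $2N$ points in Eq. (10).*

*Proof.* Let $D=\lfloor\theta N\rfloor$. Define Borel sets $E_0=B_R$ and
$$E_{t+1}=\{\delta\in E_t:\ \delta+2yv_l\in E_t\text{ for more than }2D\text{ pairs }(l,y)\}.$$

We claim that $E_{D+1}$ is empty. From any point of $E_{t+1}$, more than $D$ distinct indices $l$ allow a step $\pm2v_l$ into $E_t$. Starting in $E_{D+1}$, we could therefore take $D+1$ steps with distinct indices. The endpoints would lie in $B_R$ and differ by $2\sum_l\chi_lv_l$, where $\chi$ has $D+1$ nonzero entries. This contradicts the hypothesis.

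Let $\mathrm{depth}(\delta)$ be the largest $t$ with $\delta\in E_t$, or $-1$ outside $B_R$. On input $x'$, the classifier finds the nearest center $c_l$ and outputs a label $y$ that maximizes $\mathrm{depth}(x'-c_l-yv_l)$.

Suppose that $\delta\in B_R$ has depth $t$ and fools the point $(l,y)$. Then $\delta+2yv_l\in E_t$. Since $\delta\notin E_{t+1}$, at most $2D$ pairs have this property. □

*Proof of Theorem 4.* For (a) and (b), apply Lemmas 4 and 5 with $R=c_0\theta\,G_p(N,d)$.

(a) Take $N=\min\{n,d\}$ and $\theta=\eta^2/3$. The vector $\hat P$ of empirical frequencies satisfies $\mathbb E\|\hat P\|_2^2\le\frac1{2N}+\frac1n\le\frac3{2N}$. Every set of at most $2\theta N$ points has empirical mass at most $\sqrt{2\theta N}\,\|\hat P\|_2$. Thus $1-A_n(R)\le\sqrt{3\theta}=\eta$.

(b) Take $N=\min\{n^2,d\}$ and $\theta=\eta^2\xi/728$. Let $\Gamma$ be the support of the task. By Lemma 5 and Cauchy–Schwarz, $H(z,z')=\mathbb 1\{z=z'\}$ is a witness with $\kappa=1/(2\theta N)$. Since $\mathbb EW\le n^2/(4N)$, Jensen's inequality gives
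$$\mathbb E\hat q\le\sqrt{\frac{182\,\theta}\xi}+\frac{172}{\xi n}=\frac\eta2+\frac{172}{\xi n}.$$
For $n\ge n_0(\eta,\xi)$, Eq. (6) then has mean at least $1-\eta$.

(c) Take $N=d$ and $v_l=e_l$. On an input $x'$ nearest to $c_l$, output $+1$ with probability $\frac12+(x'-c_l)_l$, clipped to $[0,1]$. The error probability on $(l,y)$ is at most $(-\frac12-y\delta_l)_+\le\delta_l^2/2$. With probability at least $1-n^2/(2d)$, the indices in the batch are distinct. On this event the average error is at most $R^2/(2n)$ for every $\delta\in B_R$. □

### A.5 PROOFS OF COROLLARY 1 AND PROPOSITION 2

*Proof of Corollary 1.* (a) Let $\gamma=N(0,I_d)$. Talagrand (1996) proved that $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$, where $W_2$ is the quadratic Wasserstein distance. The law of class $y$ has density at most $1/P(y)$ with respect to $\gamma$. Coupling each class with $\gamma$ therefore gives a vector $x'$, independent of $y$, with $\mathbb E\|x'-x\|_2^2\le2\ln K$. Hence
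$$S(r)\le\pi+\frac{2\ln K}{r^2}.$$
Apply Theorem 1(b) with $r^4=2R^2\ln K/n$, and Theorem 3(b) with $r^3=R\ln K/n$.

(b) On $B_R$, the margin $y(x+\delta)^\top J(x+\delta)$ is at least
$$\ell_z(\delta)=|x^\top Jx|-R^2+2y\langle Jx,\delta\rangle.$$
Take $r=\eta/20$ and $c^2\le r$, so that $R^2\le r\sqrt d$. The set $\Gamma$ contains every sample with $|x^\top Jx|\ge5r\sqrt d$ and $\|x\|_2\le2\sqrt d$.

The variable $x^\top Jx$ has the law of $2\langle w,w'\rangle$ for independent $w,w'\sim N(0,I_{d/2})$. Conditioning on $w$ shows that $\mathbb P(|x^\top Jx|<t\sqrt d)\le t$ for $d\ge8$. Together with Chebyshev's inequality for $\|x\|_2^2$, this gives $P(\Gamma)\ge1-5r-1/d$.

The vector $g_z$ is parallel to $Jx$ and has norm at most $1$ on $\Gamma$. So $H$ is at most the absolute cosine between two independent Gaussian vectors, and $\mathbb EH\le d^{-1/2}\le n^{-2}$. Thus $\mathbb EW\le1/2$, and
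$$\mathbb E\hat q\le\frac cr\sqrt{\frac{94}\xi}+\frac{172}{\xi n}.$$
Choosing $c$ small and $n_0$ large completes the proof. □

*Proof of Proposition 2.* Put $\Delta(w)=\mathbb E_z\phi_0(z,w)-\frac1n\sum_i\phi_0(z_i,w)$. For $t>0$ and $\delta\in B_R$, the Donsker–Varadhan inequality gives
$$t\,\mathbb E_{w\sim N(\delta,\sigma^2I)}\Delta(w)\le\frac{R^2}{2\sigma^2}+\ln\mathbb E_{w\sim N(0,\sigma^2I)}e^{t\Delta(w)}.$$
The last term does not depend on $\delta$. By Jensen's inequality and Hoeffding's lemma, its mean over the batch is at most $t^2/(8n)$. Therefore $U_P(R)-A_n(R)\le R^2/(2\sigma^2t)+t/(8n)$. Take $t=2R\sqrt n/\sigma$. □
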